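# INVERSE STABILITY RESULTS FOR SENSORS, WITH DISCONTINUOUS AND WITH LIPSCHITZ OBJECTIVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two sensors have the same value, to within $\epsilon$, in every stochastic program whose payoff is measurable and has oscillation at most one. We ask how far apart the sensors can be in the Kantorovich distance. For a prescribed prior with finite first moment on a complete separable metric space, the best constant in an estimate of order $\sqrt\epsilon$ is, up to universal factors, a mean square majorizing measure functional of the prior. On a compact space, with the prior left free, we determine the largest distance for every $\epsilon\le1$, again up to universal factors. We also treat Lipschitz payoffs. On a compact space with metric entropy of order $r^{-p}$, the sharp Hölder exponent is $1/\max(2,p)$ for measurable payoffs ($p\ne2$), and $1/\max(2,p+1)$ for Lipschitz payoffs ($p\neq1$).

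## 1. INTRODUCTION

This paper asks how well a sensor can be recovered from its values. Artstein and Wets [2] introduced sensors to model an inquiry made before a stochastic program is solved. In [3, Theorem 7.2] they gave conditions under which weak convergence of sensors implies convergence of the values, even for discontinuous payoffs. Estimates in the same direction appear in Artstein [1]. We reverse the direction. If two market surveys are worth nearly the same to every prospective user, must they produce nearly the same distribution of forecasts? How does the answer depend on the geometry of the uncertainty, and on whether payoffs may jump?

Let $(\Xi,d)$ be a complete separable metric space. Let $\mathcal P$ be the space of probability measures on $\Xi$ with finite first moment, with the Kantorovich distance $\rho$. The programs are

$$(*)\qquad \operatorname*{maximize}_{x\in X}\ \int_\Xi f(x,\xi)P(d\xi),$$

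with $X$ finite, and their values are denoted by $val(f,P)$. A *sensor* is a probability measure $S$ on $\mathcal P$ whose *prior* $\int P\,S(dP)$ belongs to $\mathcal P$. Its value is $val(f,S)=\int val(f,P)S(dP)$. We compare

$$\Delta(S,S')=\sup_f|val(f,S)-val(f,S')|\qquad\text{and}\qquad W(S,S')=\sup_\Phi\int\Phi\,d(S'-S).$$

The first supremum is over all finite $X$ and all $f$ such that each $f(x,\cdot)$ is Borel, with oscillation at most $1$. The second is over the $1$-Lipschitz functions $\Phi$ on $(\mathcal P,\rho)$. Requiring instead that each $f(x,\cdot)$ be $1$-Lipschitz defines $\Delta_{Lip}$, and clearly $\Delta_{Lip}\le W$. Put

$$\omega(\epsilon)=\sup\{W(S,S'):\Delta(S,S')\le\epsilon\}.$$

Define $\omega_{Lip}$ likewise, and let $\omega_\mu$ be the supremum defining $\omega$ restricted to pairs with prior $\mu$.

The answers are given in terms of majorizing measures. For a probability measure $m$ on $\Xi$, and with closed balls $B(\xi,r)$, let

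$$\Gamma_m(\xi)=\int_0^\infty\sqrt{\log\frac1{m(B(\xi,r))}}\,dr,\qquad \gamma_2(T)=\inf_m\sup_{\xi\in T}\Gamma_m(\xi),\qquad \gamma(\mu)=\inf_m\Big(\int\Gamma_m^2\,d\mu\Big)^{1/2}.$$

The function $\Gamma_m$ is lower semicontinuous, by Fatou's lemma, and $\gamma_2$ is the functional of Fernique and Talagrand [15]. Throughout, $c$ and $C$ are positive universal constants, and $\asymp$ means equality up to such constants unless stated otherwise. We show that for every $\mu\in\mathcal P$,

$$\liminf_{\epsilon\to0}\frac{\omega_\mu(\epsilon)}{\sqrt\epsilon}\ \asymp\ \sup_{\epsilon>0}\frac{\omega_\mu(\epsilon)}{\sqrt\epsilon}\ \asymp\ \gamma(\mu),$$

and that for compact $\Xi$ and $0<\epsilon\le1$,

$$\omega(\epsilon)\asymp\sqrt\epsilon\ \sup\{\gamma_2(T):T\subset\Xi,\ |T|\le2^{\lceil1/\epsilon\rceil}\}.$$

For Lipschitz payoffs on compact spaces we give upper and lower estimates. They match on finite dimensional balls, and when the metric entropy is of order $r^{-p}$ with $p\ne1$.

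The case $\epsilon=0$ goes back to Blackwell [4]. The distance $\Delta$ is a Bayesian form of Le Cam's distance, which for finitely many states induces weak convergence of the distributions of posteriors; see Le Cam [13], Torgersen [17], and the single-agent distance of Gensbittel, Pęski and Renault [9]. Hogeboom-Burr and Yüksel [11] study the direct problem on general spaces. The closest quantitative work we know is that of Neyman [14]. He bounds the total variation of a martingale of probabilities by means of the Shannon entropy of the prior, and for the discrete metric $\gamma(\mu)^2$ is exactly this entropy. Chaining has been combined with information inequalities to obtain upper bounds, e.g., by Chu and Raginsky [8], and the $L^1(\mu)$ analogue of $\gamma(\mu)$ appears in Borst et al. [5]. What is added here is a two-sided solution of the inverse problem on an arbitrary metric space, together with the comparison between the two classes of payoffs.

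Section 2 presents two examples. Section 3 turns closeness of values into a coupling, and Section 4 derives the upper estimate. Section 5 constructs sensors that are far apart but have close values. The two characterizations are proved in Section 6, and Lipschitz payoffs are treated in Section 7. Section 8 returns to the examples.

## 2. EXAMPLES

**Example 2.1. Finitely many products.** A newsboy, as in [3, Example 2.1], sells $k$ titles, so the demand is a vector in $R^k$. Surveys of this demand are to be compared. For which priors do the values control the surveys with an error of order $\sqrt\epsilon$? If the demand is bounded, how does the error grow with $k$?

**Example 2.2. A demand curve.** Now the demand varies during the day. Let $\Xi$ consist of the functions $\xi:[0,1]\to[0,1]$ with $|\xi(s)-\xi(t)|\le|s-t|^\alpha$, where $0<\alpha<1$, under the supremum norm. A fixed charge for exceeding a capacity gives a discontinuous payoff, while a charge proportional to the excess gives a Lipschitz one. Do the two classes of payoffs distinguish sensors equally well?

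## 3. FROM VALUES TO A COUPLING

We write $Pg=\int g\,dP$, and begin with two reductions. Let $q:\Xi\to\Xi$ be a Borel map with finite range, and let $qS$ be obtained from $S$ by replacing each $P$ with its image under $q$. If $S$ has prior $\mu$, then

$$(3.1)\qquad \Delta(qS,qS')\le\Delta(S,S'),\qquad W(S,qS)\le\int d(\xi,q(\xi))\,\mu(d\xi).$$

Next, let $\Xi$ be compact. Replacing $P$ by its conditional mean on the cells of a fine partition of $\mathcal P$ approximates any sensor, in $W$, by a finitely supported one with the same prior. This also approximates $\Delta_{Lip}$, and it approximates $\Delta$ if $\Xi$ is finite.

For a convex function $v$ put $J_v(a,b)=\frac12v(a)+\frac12v(b)-v(\frac{a+b}2)$. For a function of a real variable,

$$(3.2)\qquad J_v(a,b)\ge\frac{(a-b)^2}{8M}\quad\text{if } v''\ge\frac1M\text{ between } a\text{ and }b.$$

The next lemma is a form of Le Cam's randomization criterion [13]; compare also the barycentric transport duality of [10].

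**Lemma 3.1.** *Let $\Xi$ be compact, let $S,S'$ be finitely supported, and let $\epsilon=\Delta_{Lip}(S,S')$. There are random measures $P,P'$ with distributions $S,S'$ such that $Q=E(P'\mid P)$ satisfies $E\rho(P,Q)\le\epsilon$, and*

$$EJ_v(Q,P')\le\epsilon\quad\text{for every convex 1-Lipschitz } v \text{ on }\mathcal P.$$

**Proof.** Write $S=\sum s_x\delta_{P_x}$ and $S'=\sum s'_y\delta_{P'_y}$. Consider

$$L(a,f)=\sum_xs_xP_xf_x-\sum_{x,y}a_{xy}P'_yf_x,$$

where $a_{xy}\ge0$, $\sum_xa_{xy}=s'_y$, and each $f_x$ is $1$-Lipschitz. For fixed $f$ we have $\min_aL(a,f)\le val(f,S)-val(f,S')\le\epsilon$. By the minimax theorem, some $a$ satisfies $\sup_fL(a,f)\le\epsilon$. Arbitrary constants may be added to the $f_x$, so $\sum_ya_{xy}=s_x$. Thus $a$ is a coupling, and $\sup_fL(a,f)=E\rho(P,Q)$.

Let $v$ be convex and $1$-Lipschitz. Then

$$v(P_0)=\min_R\max_g\,[v(R)+P_0g-Rg],$$

where $g$ ranges over the compact set of $1$-Lipschitz functions vanishing at a given point. Interchanging the minimum and the maximum, and adding a constant, gives a $1$-Lipschitz $g$ with $P_0g=v(P_0)$ and $Rg\le v(R)$ for all $R$. Take one such $g$ as a decision for each atom of $S$ and $S'$. This shows that $Ev(P')-Ev(P)\le\epsilon$, and hence $Ev(P')-Ev(Q)\le2\epsilon$. Jensen's inequality gives $Ev(\frac{Q+P'}2)\ge Ev(Q)$, and the claim follows. ∎

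## 4. THE UPPER ESTIMATE

We construct a convex function out of entropies at all scales, with weights supplied by a majorizing measure. Shifted multiscale entropies were used for a different purpose by Bubeck et al. [6].

**Theorem 4.1.** *Let $\mu$ be the average of the priors of $S$ and $S'$. If $\gamma(\mu)<\infty$, then*

$$W(S,S')\le C\gamma(\mu)\sqrt{\Delta(S,S')}.$$

**Proof.** After rescaling $d$, it suffices to prove $W\le C\sqrt\Delta$ when some $\Gamma=\Gamma_m$ satisfies $\int\Gamma^2d\mu\le1$.

*Step 1: reduction to a finite set.* Choose $o$ with $\Gamma(o)\le1$, and write $|\xi|=d(\xi,o)$. Then $m(B(o,r))\ge e^{-1/r^2}\ge1-r^{-2}$. A ball about $\xi$ of radius less than $|\xi|/2$ misses $B(o,|\xi|/2)$, so

$$(4.1)\qquad \Gamma(\xi)\ge\tfrac12|\xi|\sqrt{\log^+(|\xi|^2/4)}.$$

Let $\Xi_1=\{\Gamma\le2\}$, and $\Xi_i=\{2^{i-1}<\Gamma\le2^i\}$ for $i\ge2$. We obtain

$$(4.2)\qquad |\xi|\le C2^i/\sqrt i\ \text{ on }\Xi_i,\qquad \sum_i4^i\mu(\Xi_i)\le C.$$

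By separability, there are Borel maps $q$ with finite range and $\int d(\xi,q(\xi))d\mu$ arbitrarily small, which send each point either to its own class $\Xi_i$ or to $o$. Such maps preserve (4.2), up to the constant. By Section 3 we may therefore assume that all posteriors are carried by a finite set $Y\subset\bigcup\Xi_i$, and that $S,S'$ are finitely supported. The measure $m$ is left unchanged.

*Step 2: chains.* For $k\geq0$ let $n_k=2^{2^k}$, and let $r_k(\xi)$ be the least $r$ with $m(B(\xi,r))\ge1/n_k$. If $r<r_k(\xi)$, the integrand of $\Gamma(\xi)$ at $r$ is at least $c2^{k/2}$. Hence

$$\sum_k2^{k/2}r_k(\xi)\le C\Gamma(\xi).$$

List the points of $Y$ in order of increasing $r_k$, and keep a point $t$ if $B(t,r_k(t))$ misses the balls kept before. At most $n_k$ points are kept, and each $\xi\in Y$ has a kept point $\pi_k\xi$ within distance $2r_k(\xi)$. For large $k$ we have $\pi_k\xi=\xi$.

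Let $k(i)$ be the least $k\geq 0$ with $2^k\ge i$. Join $o$ to $\xi\in Y\cap\Xi_i$ by the chain $o,\pi_{k(i)}\xi,\pi_{k(i)+1}\xi,\dots$, and call the link ending at $\pi_k\xi$ the $k$th link. For each index $(i,k,a,b)$, let $A$ be the set of $\xi\in Y\cap\Xi_i$ whose $k$th link goes from $a$ to $b$. Put

$$\ell_A=d(a,b),\qquad s_A=n_k^{-5},\qquad L_A=\log(1+1/s_A)\le C2^k,$$

and discard the indices for which $A$ is empty or $\ell_A=0$. Telescoping a Lipschitz function along the chains gives

$$(4.3)\qquad \rho(Q,P')\le\sum_A\ell_A|Q(A)-P'(A)|$$

for all probability measures $Q,P'$ on $Y$. For $\xi\in Y\cap\Xi_i$, (4.2) gives

$$(4.4)\qquad \sum_{A\ni\xi}\ell_A\sqrt{L_A}\le C\big(\sqrt i\,|\xi|+\Gamma(\xi)\big)\le C_12^i.$$

Put $\lambda_A=C_12^i$ for the sets of class $i$. There are at most $n_k^2$ sets for each pair $(i,k)$, and $n_{k(i)}\ge2^i$. Therefore

$$(4.5)\qquad \sum_A\lambda_A\ell_A\sqrt{L_A}\,(\mu(A)+s_A)\le C\sum_i4^i\Big(\mu(\Xi_i)+\sum_{k\ge k(i)}n_k^{-3}\Big)\le C.$$

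*Step 3: the convex function.* Let

$$v(P)=\sum_A\theta_A\int_0^{P(A)}\log(1+y/s_A)\,dy,\qquad \theta_A=\frac{\ell_A}{\lambda_A\sqrt{L_A}}.$$

By (4.4), the partial derivatives of $v$ lie in $[0,1]$. So $v$ is convex and $1$-Lipschitz for the total variation distance.

Apply Lemma 3.1 to $Y$ with the *discrete* metric. For that metric, $\Delta_{Lip}$ is $\Delta$ and the Kantorovich distance is total variation. With $\epsilon=\Delta(S,S')$ we get $E\sum_\xi|P(\xi)-Q(\xi)|\le2\epsilon$ and, by (3.2),

$$E\sum_A\theta_A\frac{(Q(A)-P'(A))^2}{Q(A)+P'(A)+s_A}\le8\epsilon.$$

The means of $P,Q,P'$ are at most $2\mu$, and $\ell_A^2/\theta_A=\lambda_A\ell_A\sqrt{L_A}$. The Cauchy–Schwarz inequality, with (4.3) and (4.5), now gives $E\rho(Q,P')\le C\sqrt\epsilon$. It also gives

$$E\rho(P,Q)\le E\sum_\xi|\xi|\,|P(\xi)-Q(\xi)|\le C\sqrt\epsilon\Big(\int|\xi|^2d\mu\Big)^{1/2}\le C\sqrt\epsilon.$$

Since $W(S,S')\le E\rho(P,P')$, the theorem follows. ∎

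## 5. TREES AND INTERLACED SENSORS

**Definition 5.1.** A *tree* in $T\subset\Xi$ is a finite rooted tree whose leaves are distinct points of $T$, with the following structure. Each internal node $u$ has $2^{b_u}$ children, $b_u\ge1$, and a scale $r_u>0$. Leaves below different children of $u$ are at distance at least $r_u$, and $r_w\le r_u/3$ for every internal child $w$ of $u$. The *depth* is the minimum, over the leaves, of the sum of $r_u\sqrt{b_u}$ over the nodes above the leaf. A single point is a tree of depth $0$.

The next lemma is due to Talagrand [15], [16]. We reproduce the argument in the normalization we need.

**Lemma 5.2.** *Let $T$ be a nonempty closed set in which every tree has depth at most $F<\infty$. Then $T$ is compact, its diameter is at most $F$, and some probability measure $m$ on $T$ satisfies $\Gamma_m\le CF$ on $T$.*

**Proof.** Any $2^b$ points at mutual distances at least $r$ form a tree of depth $r\sqrt b$. This gives the first two claims.

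Suppose first that $T$ is finite, with diameter $D>0$. Let $r_j=3^{-j}$, and choose $j_0$ with $D\le r_{j_0}<3D$. Let $F_j(A)$ be the supremum of the depths of trees in $A$ with all scales at most $r_j$.

Starting from $T$ at level $j_0$, split each cell $A$ of level $j$ as follows. Put $U_1=A$. Choose $t_i\in U_i$ to maximize $F_{j+1}(U_i\cap B(t_i,r_j))$. Make $U_i\cap B(t_i,3r_j)$ a cell of level $j+1$, with center $t_i$ and label $i$, and remove it to obtain $U_{i+1}$.

Let $A_j(t)$ be the cell of level $j$ containing $t$, and let $i=i_j(t)$ be the label of $A_{j+1}(t)$. The sets $U_l\cap B(t_l,r_j)$, $l\le i$, are at mutual distances at least $r_j$. The cell $A_{j+2}(t)$ is contained in each of these $U_l$, and lies within distance $r_j$ of its own center. By the choice of $t_l$, therefore,

$$F_j(A_j(t))\ge r_j\sqrt{\lfloor\log_2i_j(t)\rfloor}+F_{j+2}(A_{j+2}(t)).$$

Summation gives $\sum_jr_j\sqrt{\lfloor\log_2i_j(t)\rfloor}\le2F$.

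For each $j\ge j_0$ and each cell $A_{j+1}(t)$, place the mass $\prod_{l=j_0}^j(2i_l(t))^{-2}$ at its center. The total mass is less than $1$. Complete it to a probability measure $m$ on $T$. Then $m(B(t,3r_j))$ is at least this product, so

$$\Gamma_m(t)\le C\sum_jr_j\sum_{l\le j}\sqrt{\log(2i_l(t))}\le C(D+F)\le CF.$$

For general $T$, apply this to increasing finite sets with dense union, and take a weak limit $m$ of the resulting measures. Balls are closed, so Fatou's lemma gives $\Gamma_m\le CF$ on the dense union. Lower semicontinuity extends the bound to $T$. ∎

**Definition 5.3.** Given a tree of depth $h>0$, choose for each leaf $t$ a probability measure $\nu_t$ on $B(t,\frac13\min_ur_u)$. The measure

$$\nu=\sum_t\Big(\prod_{u\text{ above }t}2^{-b_u}\Big)\nu_t$$

is a *block* of depth $h$. Its *simplex* $\Sigma$ is the convex hull of the $\nu_t$.

We compare the even and the odd times of a martingale. Separating the even and odd levels of a tree is a device of Cepedello Boiso [7], and running one random walk for each bit in succession is taken from Neyman [14].

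**Proposition 5.4.** *Let $\nu$ be a block of depth $h$, and let $n\ge\max_ub_u$ be an integer. There are sensors $S,S'$ with prior $\nu$, carried by $\Sigma$, and a 1-Lipschitz function $\Phi$ on $\Sigma$, such that*

$$\Delta(S,S')\le\frac1n,\qquad \Delta_{Lip}(S,S')\le\frac{\operatorname{diam}(\operatorname{supp}\nu)}n,\qquad \int\Phi\,d(S'-S)\ge\frac{ch}{\sqrt n}.$$

*Moreover, $\sup|\Phi|\to0$ as $n\to\infty$.*

**Proof.** Fix a node $u$. Write $b=b_u$, identify the children of $u$ with $\{0,1\}^b$, and let $k=\lceil\sqrt{n/b}\,\rceil$. We define a martingale $p_{u,\tau}$ of product measures on the children. Initially each bit equals $1$ with probability $1/2$. Time is divided into $b$ periods of $2k^2$ steps, hence at least $2n$ steps in all. During the $j$th period, the probability of the $j$th bit performs a symmetric random walk with steps $\pm1/(4k)$, absorbed at $0$ and $1$. The other probabilities stay fixed. Put

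$$\phi_u(p)=\max_j\operatorname{dist}\Big(p(\text{bit }j=1),\ \tfrac1{2k}\mathbb Z\Big).$$

Then $0\le\phi_u\le1/(4k)$, and $\phi_u$ is $1$-Lipschitz for the $\ell^1$ norm. At even times $\phi_u(p_{u,\tau})=0$. At odd times it equals $1/(4k)$, unless the current walk has been absorbed. That walk has variance at most $1/8$, so absorption has probability at most $1/2$. Hence

$$(5.1)\qquad E\phi_u(p_{u,\tau})\ge\tfrac1{16}\sqrt{b_u/n}\qquad\text{for odd }\tau<2n.$$

Run these martingales independently at all nodes. Let $P_\tau\in\Sigma$ give to $\nu_t$ the product of the probabilities $p_{u,\tau}$ along the path to $t$. Then $P_\tau$ is a martingale starting at $\nu$. Let $S$ and $S'$ be the averages of the laws of $P_\tau$ over the even and over the odd $\tau<2n$, respectively. The numbers $a_\tau=E\,val(f,P_\tau)$ are nondecreasing, so

$$0\le val(f,S')-val(f,S)\le(a_{2n-1}-a_0)/n.$$

This proves the estimates for $\Delta$ and $\Delta_{Lip}$.

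Identify each node with the union of the balls of the leaves below it. For $P\in\Sigma$, let $p_u$ be the conditional distribution of the children of $u$, and put

$$\Psi(P)=\sum_ur_uP(u)\phi_u(p_u),$$

where terms with $P(u)=0$ vanish. The map $y\mapsto\|y\|_1\phi_u(y/\|y\|_1)$ is $3$-Lipschitz in $\ell^1$ on nonnegative vectors. Hence

$$|\Psi(P)-\Psi(P')|\le3\sum_ur_u\sum_{w\text{ child of }u}|P(w)-P'(w)|=3(Pg-P'g),$$

where $g=\sum_ur_u\sum_w\pm1_w$ with suitable signs. If the paths to $\xi$ and $\xi'$ part at $u$, then $|g(\xi)-g(\xi')|\le3r_u\le9d(\xi,\xi')$. So $\Phi=\Psi/27$ is $1$-Lipschitz, and its supremum tends to $0$ as $n\to\infty$.

At even times $\Psi(P_\tau)=0$. At odd times, the independence of $P_\tau(u)$ and $p_{u,\tau}$, together with (5.1), gives

$$E\Psi(P_\tau)\ge\frac1{16\sqrt n}\sum_u\nu(u)\,r_u\sqrt{b_u}\ge\frac h{16\sqrt n}.\qquad∎$$

## 6. ANALYSIS OF THE INVERSE PROBLEM

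Suppose that $T$ consists of $2^n$ points at mutual distances at least $r$. For any $m$, one of the open balls of radius $r/2$ about these points has mass at most $2^{-n}$. Hence

$$(6.1)\qquad \gamma_2(T)\ge cr\sqrt n.$$

**Theorem 6.1.** *Let $\Xi$ be compact, $0<\epsilon\le1$ and $n=\lceil1/\epsilon\rceil$. Then*

$$\omega(\epsilon)\asymp\sqrt\epsilon\ \sup\{\gamma_2(T):T\subset\Xi,\ |T|\le2^n\}.$$

*The lower bound holds already for pairs with a common prior.*

**Proof.** Let $2\le|T|\le2^n$. By Lemma 5.2, $T$ contains a tree of depth at least $c\gamma_2(T)$, and necessarily $b_u\le n$. Proposition 5.4 with $\nu_t=\delta_t$ gives the lower bound.

For the upper bound, choose $2^n$ points successively, each as far as possible from its predecessors. If $\Xi$ has fewer points, take them all. Call the set $T$, and let $r=\max_\xi d(\xi,T)$. The points are at mutual distances at least $r$, so (6.1) gives $r\le C\gamma_2(T)\sqrt\epsilon$. Apply (3.1) to a nearest point map onto $T$, and then Theorem 4.1. This gives $W\le2r+C\gamma_2(T)\sqrt\epsilon$. ∎

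A prescribed prior has to be decomposed into many overlapping blocks, and their contributions to $W$ must not cancel. The following notion takes care of this.

**Definition 6.2.** Let $\nu\in\mathcal P$, and let $\Sigma\subset\mathcal P$ be compact. The pair $(\nu,\Sigma)$ has *strength* $h>0$ if for every small $\epsilon$ there are sensors $S,S'$ with prior $\nu$, and a $1$-Lipschitz function $\Phi$ on $\Sigma$, such that $S'-S$ is carried by $\Sigma$,

$$\Delta(S,S')\le\epsilon,\qquad\int\Phi\,d(S'-S)\ge h\sqrt\epsilon,$$

and $\sup|\Phi|\to0$ as $\epsilon\to0$.

By Proposition 5.4, a block of depth $h$, with its simplex, has strength $ch$. Put $K(\mu)=\liminf_{\epsilon\to0}\omega_\mu(\epsilon)/\sqrt\epsilon$.

**Lemma 6.3.** *Let finitely many pairs $(\nu_j,\Sigma_j)$ have strengths $h_j$, with the $\Sigma_j$ pairwise disjoint. If $a_j\ge0$ and $\sum a_j\nu_j\le\mu$, then $\sum a_jh_j^2\le K(\mu)^2$.*

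**Proof.** Take $S_j,S_j',\Phi_j$ for the tolerance $h_j^2\epsilon$. Form $\sum a_jS_j$ and $\sum a_jS'_j$, and add to both the same atom, so as to obtain sensors with prior $\mu$. The $\Sigma_j$ are at positive mutual distances. Thus, for small $\epsilon$, the $\Phi_j$ together define a $1$-Lipschitz function, which extends to $\mathcal P$. With $A=\sum a_jh_j^2$ we obtain $\omega_\mu(A\epsilon)\ge A\sqrt\epsilon$ for all small $\epsilon$. ∎

**Theorem 6.4.** *For every $\mu\in\mathcal P$, with infinite values allowed,*

$$c\,\gamma(\mu)\le\liminf_{\epsilon\to0}\frac{\omega_\mu(\epsilon)}{\sqrt\epsilon}\le\sup_{\epsilon>0}\frac{\omega_\mu(\epsilon)}{\sqrt\epsilon}\le C\gamma(\mu).$$

**Proof.** The last inequality is Theorem 4.1. After rescaling $d$, it remains to show that $K(\mu)\le1$ implies $\gamma(\mu)\le C$.

*Step 1: separating the blocks.* Let $V$ be a Borel set with $\mu(V)>0$. We claim that, for countably many blocks $\nu_j$ of depths $h_j$ and weights $a_j>0$,

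$$(6.2)\qquad \sum a_j\nu_j\le\mu|_{\Xi\setminus V}\quad\text{implies}\quad\sum a_jh_j^2\le C.$$

It suffices to treat finite sums. Put $\beta=\mu(\cdot\mid V)$, and choose distinct numbers $\eta_j\in(0,\mu(V)/2)$. In the $j$th simplex, replace each $P$ by $(1-\eta_j)P+\eta_j\beta$. This multiplies $\rho$ by $1-\eta_j$. It does not increase $\Delta$, since it amounts to replacing $f(x,\cdot)$ by $(1-\eta_j)f(x,\cdot)+\eta_j\int f(x,\cdot)d\beta$. So the new pairs have strengths $ch_j$.

The new simplices are disjoint, because $P(V)=\eta_j$ on the $j$th. The weighted sum of the new priors is still at most $\mu$. Lemma 6.3 gives (6.2).

*Step 2: exhausting the prior.* Let $\mathcal T_i$ be the family of closed sets that contain no tree of depth at least $2^i$. From any finite measure we can subtract a countable nonnegative combination of blocks of depth at least $2^i$, leaving a nonnegative remainder whose support is in $\mathcal T_i$.

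To see this, subtract multiples of such blocks successively, each time taking at least half the supremum of the masses that can be removed in this way. These masses tend to zero, so the final remainder dominates no positive multiple of such a block. If its support contained a tree of depth at least $2^i$, its normalized restrictions to small balls about the leaves would produce one.

Let $Z$ consist of one atom of $\mu$ if $\mu$ has atoms, and let $Z$ be empty otherwise. Fix an integer $I$. In the first case take $V=Z$. In the second, take $V$ with $0<\mu(V)\le4^{-I}$. Starting from $\mu|_{\Xi\setminus V}$, perform the subtraction for $i=I,I-1,\dots,1$ in turn, and let $\sigma_i$ be the mass removed at stage $i$. By (6.2), $\sum4^i\sigma_i\le C$. The support $T$ of the remainder after stage $i$ satisfies

$$\mu(\Xi\setminus(T\cup Z))\le4^{-I}+\sum_{l\ge i}\sigma_l.$$

Thus the numbers $e_i=\inf_{T\in\mathcal T_i}\mu(\Xi\setminus(T\cup Z))$ satisfy $\sum_{i\le I}4^ie_i\le C$ for every $I$. We may therefore choose $T_i\in\mathcal T_i$ with

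$$(6.3)\qquad \sum_{i\ge1}4^i\mu(\Xi\setminus(T_i\cup Z))\le C.$$

For some universal $i$, either $T_i$ or $Z$ has mass at least $1/4$. By Lemma 5.2, there are a point $o$ and a universal $r_0\ge1$ with $\mu(B(o,r_0))\ge1/4$. Write $|\xi|=d(\xi,o)$.

*Step 3: the tail.* We prove that

$$(6.4)\qquad \int|\xi|^2\log(2+|\xi|)\,d\mu\le C.$$

For $j\ge1$, let $p_j$ be the mass of the shell $\{2^jr_0<|\xi|\le2^{j+1}r_0\}$. We consider only shells with $p_j>0$. Let $\alpha_j$ and $\beta$ be the normalized restrictions of $\mu$ to the shell and to $B(o,r_0)$. Put $P_y=(1-y)\beta+y\alpha_j$. Then

$$\rho(P_y,P_{y'})=|y-y'|\,\rho(\alpha_j,\beta),\qquad\rho(\alpha_j,\beta)\ge2^{j-1}.$$

Let $\kappa=2^{-j-1}$. For $l=1,\dots,j$, divide $[2^{-l},2^{1-l}]$ into $n$ equal cells, and give each cell the weight $2^l\kappa/n$. The sensor $S'$ puts this weight at the midpoint of the cell, and $S$ divides it equally between the endpoints. Both put the remaining mass at $y=0$. Their common prior is $\nu_j=P_{y_j}$, where $y_j=\frac32j\kappa$.

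For a payoff of oscillation at most $1$, the function $y\mapsto val(f,P_y)$ is convex, with slopes in $[-1,1]$. Each cell contributes to $val(f,S)-val(f,S')$ a nonnegative amount, at most $\kappa/(4n^2)$ times the increase of the slope in that cell. Hence $\Delta(S,S')\le\kappa/(2n^2)$.

Let $\Phi(P_y)$ be $\rho(\alpha_j,\beta)$ times the distance from $y$ to the set of endpoints. Then

$$\int\Phi\,d(S'-S)=\rho(\alpha_j,\beta)\,j\kappa/(2n).$$

Taking $n=\lceil\sqrt{\kappa/\epsilon}\,\rceil$ shows that $\nu_j$, with $\Sigma_j=\{P_y:2^{-j}\le y\le1\}$, has a strength $h_j$ with $h_j^2\ge cj^22^j$.

The $\Sigma_j$ are disjoint, and the weights $a_j=\min(p_j/y_j,\,2^{-j-2})$ satisfy $\sum a_j\nu_j\le\mu$. Lemma 6.3 gives $\sum_j\min(j4^jp_j,\,j^2)\le C$. Beyond a universal index, the minimum must therefore be the first term. This proves (6.4).

*Step 4: the majorizing measure.* Let $R_i=2^i/\sqrt i$ and $E_i=(T_i\cup Z)\cap B(o,R_i)$. The sum of $4^i$ over all $i$ with $R_i<|\xi|$ is at most $C|\xi|^2\log(2+|\xi|)$. So (6.3) and (6.4) give

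$$(6.5)\qquad \sum_i4^i\mu(\Xi\setminus E_i)\le C.$$

Apply Lemma 5.2 to $T_i\cap B(o,R_i)$ if this set is nonempty, and average with the Dirac measure on $Z$ if that point lies in the ball. This gives a probability measure $m_i$ on $B(o,R_i)$ with $\Gamma_{m_i}\le C2^i$ on $E_i$. If $E_i$ is empty, take $m_i=\delta_o$. Put $m=7\sum_{i\ge1}8^{-i}m_i$.

Let $\xi\in E_i$. The radii $r\le2R_i$ contribute at most $C2^i+CR_i\sqrt i\le C2^i$ to $\Gamma_m(\xi)$. If $l\ge i$ and $r\ge2R_l$, then $B(\xi,r)$ contains $B(o,R_l)$, and so has $m$-measure at least $1-8^{-l}$. The remaining radii therefore contribute at most $C\sum_l2^l8^{-l/2}\le C$. Thus $\Gamma_m\le C2^i$ on $E_i$, and (6.5) gives $\int\Gamma_m^2d\mu\le C$. ∎

## 7. LIPSCHITZ PAYOFFS

In this section $\Xi$ is compact, with diameter $D>0$, and $N(r)$ is the least number of balls of radius $r$ that cover it. The function $v$ of Section 4 cannot be used here, since it comes from payoffs that jump between cells. We now let the chains be random, and choose them by optimization.

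**Theorem 7.1.** *Let $r_j=2^{-j}D$ and $L_j=\log(eN(r_j))$. For every integer $M\ge1$ and all sensors $S,S'$,*

$$(7.1)\qquad \Delta_{Lip}(S,S')\le W(S,S')\le Cr_M+C\sqrt{\Delta_{Lip}(S,S')}\ \sum_{j=0}^M\sqrt{r_jL_j}.$$

*Conversely, if $T\subset\Xi$ and $2\le|T|\le2^n$, then*

$$(7.2)\qquad \omega_{Lip}(\operatorname{diam}(T)/n)\ge c\gamma_2(T)/\sqrt n.$$

**Proof.** Inequality (7.2) follows from Lemma 5.2 and Proposition 5.4, as in Theorem 6.1.

Denote the sum in (7.1) by $G$. Choose $r_j$-nets $Z_j$ with $N(r_j)$ points; in particular $Z_0=\{z_0\}$. Put

$$\eta_j=r_j^{3/2}L_j^{-1/2},\qquad\theta_j=2\eta_jL_j/r_j=2\sqrt{r_jL_j},$$

and note that $\eta_j$ decreases. Let $\Pi$ be a law of $(z_1,\dots,z_M,\xi)$ on $Z_1\times\dots\times Z_M\times\Xi$, and let $\Pi_j$ be the law of $(z_{j-1},z_j)$. With $H$ the Shannon entropy, define

$$v(P)=\min_\Pi\sum_{j=1}^M\Big(\theta_j\int d(z_j,\xi)\,d\Pi-\eta_jH(\Pi_j)\Big),$$

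where the minimum is over the $\Pi$ with $\xi$-marginal $P$. It is attained by compactness, and $v$ is convex. Transporting $\xi$ while keeping the $z_j$ fixed shows that $v$ is $2G$-Lipschitz.

Let $\Pi$ be a minimizer. Fix $j\ge1$ and $s\ge2r_j$, and suppose that the event $\{d(z_j,\xi)>s\}$ has probability $q>0$. On this event, replace $z_j$ by a point of $Z_j$ nearest to $\xi$. The transport term falls by at least $\theta_jq(s-r_j)$. The conditional entropy of the old $z_j$ given the new one is at most

$$q\log(e/q)+q\log N(r_j)=q(L_j+\log(1/q)).$$

Only $H(\Pi_j)$ and, if $j<M$, $H(\Pi_{j+1})$ change, and each falls by at most this amount. Minimality implies $\theta_j(s-r_j)\le2\eta_j(L_j+\log(1/q))$. Since $L_j\ge1$, it follows that $q\le e^{2-s/r_j}$. Consequently

$$(7.3)\qquad \int d(z_j,\xi)^2d\Pi\le Cr_j^2,\qquad\int d(z_{j-1},z_j)^2d\Pi\le Cr_j^2.$$

Let $\Pi$ and $\Pi'$ be minimizers for $Q$ and $P'$. Their average is admissible for $\frac12(Q+P')$. By (3.2),

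$$J_v(Q,P')\ge\frac18\sum_j\eta_j\sum_{a,b}\frac{(\Pi_j(a,b)-\Pi'_j(a,b))^2}{\Pi_j(a,b)+\Pi'_j(a,b)},$$

where $0/0=0$. Telescope a Lipschitz function along $z_0,\dots,z_M,\xi$. Then (7.3), the Cauchy–Schwarz inequality and the bound $\sum r_j^2/\eta_j\le G$ give

$$\rho(Q,P')\le Cr_M+\sum_j\sum_{a,b}d(a,b)\,|\Pi_j(a,b)-\Pi_j'(a,b)|\le Cr_M+C\sqrt{G\,J_v(Q,P')}.$$

We may assume that $S,S'$ are finitely supported. Let $\epsilon=\Delta_{Lip}(S,S')$. Lemma 3.1, applied to $v/(2G)$, yields $W\le\epsilon+Cr_M+CG\sqrt\epsilon$. Finally, $\epsilon\le\sqrt{D\epsilon}\le G\sqrt\epsilon$. ∎

## 8. ON THE EXAMPLES

The first result answers the questions of Example 2.1.

**Theorem 8.1.** *Equip $R^k$ with any norm.*

*(i) A prior $\mu\in\mathcal P$ satisfies $\omega_\mu(\epsilon)=O(\sqrt\epsilon)$ if and only if $\int|\xi|^2\log(2+|\xi|)\,d\mu<\infty$.*

*(ii) If $\Xi$ is the unit ball, then $\omega(\epsilon)\asymp\omega_{Lip}(\epsilon)\asymp\min(1,\sqrt{k\epsilon})$ for $0<\epsilon\le1$.*

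**Proof.** Necessity in (i) is (6.4), after rescaling. For sufficiency, let $m$ have density proportional to $(1+|\xi|)^{-k-3}$. Below, the constants $c_k$ and $C_k$ depend on $k$. For all $r$,

$$m(B(\xi,r))\ge c_k\min(r,1)^k(1+|\xi|)^{-k-3}.$$

For $r\ge2(1+|\xi|)$, the integrand of $\Gamma_m(\xi)$ is at most $C_kr^{-3/2}$. Hence $\Gamma_m(\xi)\le C_k(1+|\xi|)\sqrt{\log(2+|\xi|)}$, and Theorem 4.1 applies.

In (ii) we have $N(r)\le(3/r)^k$ for $r\leq 1$, so the sum in (7.1) is at most $C\sqrt k$. Also $W\le2$ and $\Delta_{Lip}\le2\Delta$. This gives both upper bounds. The ball contains $2^k$ points at mutual distances at least $1/2$. Take $2^{\min(k,n)}$ of them, and apply (6.1). Theorem 6.1 with $n=\lceil1/\epsilon\rceil$, and (7.2) with $n=\lceil2/\epsilon\rceil$, give the lower bounds. ∎

Thus the exponential demand used in [3, Section 6] admits the square root estimate, whereas finite variance alone does not suffice. On a ball, the two classes of payoffs give the same order of accuracy. In infinite dimensions they need not.

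**Theorem 8.2.** *Let $\Xi$ be compact, and suppose that $ar^{-p}\le\log N(r)\le a'r^{-p}$ for small $r$, with $a,p>0$. Then for small $\epsilon$, with constants depending on $\Xi$,*

$$\omega(\epsilon)\asymp\epsilon^{1/\max(2,p)}\quad(p\ne2),\qquad\omega_{Lip}(\epsilon)\asymp\epsilon^{1/\max(2,p+1)}\quad(p\ne1).$$

**Proof.** Constants in this proof may depend on $\Xi$. Two-point sets give lower bounds of order $\sqrt\epsilon$ for both moduli.

We use the standard entropy bound $\gamma_2(T)\le C\int_0^\infty\sqrt{\log N_T(r)}\,dr$, where $N_T$ is the covering number of $T$; see [15]. For $|T|\le2^n$ it gives

$$\gamma_2(T)\le C\int_0^D\sqrt{\min(n,r^{-p})}\,dr.$$

This is bounded if $p<2$, and is at most $Cn^{1/2-1/p}$ if $p>2$. There are $2^n$ points at mutual distances at least $cn^{-1/p}$, so (6.1) gives the matching lower bound for $p>2$. Theorem 6.1 yields the first claim.

The sum in (7.1) is bounded if $p<1$, and is at most $Cr_M^{(1-p)/2}$ if $p>1$. Let $M\to\infty$ in the first case, and take $r_M$ of order $\epsilon^{1/(p+1)}$ in the second. This gives the upper bounds for $\omega_{Lip}$.

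For the lower bound, fix $\lambda\ge1$ with $a'\lambda^{-p}\le a/2$. A maximal $r$-separated set has at least $N(r)$ points. For small $r$, some ball of radius $\lambda r$ therefore contains $2^n$ of them, where $n=\lfloor ar^{-p}/2\rfloor$. By (6.1) and (7.2), $\omega_{Lip}(2\lambda r/n)\ge cr$. Since $r/n$ is of order $r^{p+1}$, the second claim follows. ∎

In Example 2.2 the entropy condition holds with $p=1/\alpha$, by Kolmogorov and Tikhomirov [12]. Hence

$$\omega_{Lip}(\epsilon)\asymp\epsilon^{\alpha/(1+\alpha)},\qquad\omega(\epsilon)\asymp\epsilon^{\min(\alpha,1/2)}\quad(\alpha\ne\tfrac12),$$

with constants depending on $\alpha$. For each $\alpha\ne\frac12$, the measurable payoffs determine a survey of the demand curve with a strictly better exponent than the Lipschitz ones.

**Remark 8.3.** The gain comes from imposing no modulus of continuity. By Lusin's theorem, the class of all continuous payoffs of oscillation at most $1$ defines the same $\Delta$. Two questions remain open. We have not determined $\omega_\mu(\epsilon)$ for a fixed prior and a fixed $\epsilon$, and we have no characterization of $\omega_{Lip}$ valid on every compact space.
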